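# How Much Markov Order Does Feedback Need? Error Exponents for Identifying Very Noisy Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—Mitran and Kavčić showed that time-invariant Markov feedback, of any order, does not improve the Bayesian error exponent for discriminating between two memoryless channels. With three or more channels, feedback can help. We determine how its benefit depends on the order for very noisy channels, that is, for $M$ perturbations of size $\delta\to0$, in fixed directions, of a positive channel with finite alphabets. Policies may be randomized.**

**Let $\mathcal X$ be the input alphabet, and let the order be asymptotic to $c\log_{|\mathcal X|}(1/\delta)$. For every $c>0$ other than $1,\ldots,M-1$, the optimal exponent is $(F(c)+o(1))\delta^2$, where $F$ has a single-letter expression. In this expression, an input distribution of normalized entropy $H$ collects the $\lfloor cH\rfloor$ largest eigenvalues of a covariance matrix. For $c<1$, feedback gains nothing to leading order, whatever the number of hypotheses. This threshold is sharp: in suitable examples, every $c>1$ improves the exponent by a factor arbitrarily close to $|\mathcal X|$, which is the most that any feedback policy can gain.**

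***Index Terms*—Bayesian hypothesis testing, channel identification, controlled sensing, error exponent, feedback, finite memory, Markov policy, very noisy channel.**

## I. Introduction

In channel identification, one of $M$ known memoryless channels is probed $n$ times, and a detector then decides which channel is present. Mitran and Kavčić [11] studied the exponent of the Bayesian error probability under two ways of selecting the inputs.

*Open-Loop Policies:* The inputs are fixed before any output is seen.

*Markov Policies of Order $k$:* Each input is drawn according to a time-invariant rule that sees the last $k$ inputs and outputs. The detector still sees the entire record.

They found the open-loop exponent and the exponent of a given irreducible Markov policy. For $M=2$, they proved that no order $k$ improves on the best open-loop policy. We ask how far this conclusion extends to $M\ge3$: up to what order is feedback useless, and what is gained beyond that order?

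We answer this for very noisy channels, which differ from one another by a small amount $\delta$. The exponents are then of order $\delta^2$, and we compute their leading coefficient. A window of much fewer than $\delta^{-2}$ fresh observations says almost nothing about the hypothesis. However, the selector also sees its own past inputs, and it can use them to store running statistics. This has a price, because an input sequence that stores information must have positive entropy, whereas the best probing sequence may be constant.

Our main result shows that this tradeoff determines the exponent. Suppose that $k\sim c\log_{|\mathcal X|}(1/\delta)$ with $c\notin\{1,\ldots,M-1\}$, and measure entropy to base $|\mathcal X|$. While probing with input type $Q$, a randomized selector can in effect follow $\lfloor cH(Q)\rfloor$ linear statistics of the outputs. No other use of the window does better to leading order.

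We contrast this with work on unrestricted feedback. Hayashi [8] showed that unlimited memory does not help when $M=2$. Nitinawarat, Atia, and Veeravalli [12] bounded the feedback exponent and showed that feedback can help when $M=3$. Building on Komiyama, Tsuchiya, and Honda [10], Vijayan [14] characterized the optimal exponent by a differential game and designed policies using Blackwell approachability [1]. These results do not determine what a given order can achieve. The way our selector updates weights on pairs of hypotheses is a form of approachability with exponential weights.

We also contrast our problem with finite-memory testing, where the constraint is placed on the detector. Hellman and Cover's bound [9] implies that a time-invariant machine needs on the order of $1/\delta$ states to separate two hypotheses at distance $\delta$. Braverman, Garg, and Woodruff [2] proved logarithmic memory bounds and a direct-sum theorem for the related coin problem, up to constant factors. Here we need the exact constant for each number of statistics. We must also show that the relevant memory is given by the entropy of the inputs in use, and not by the number of possible windows.

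Two further ideas have earlier sources. Our converse uses a discrete variant of the convex-function argument behind the Alexandrov–Bakelman–Pucci estimate [6, Ch. 9]. In one dimension, it resembles the weight lemma of [3]. Windows of past actions and outcomes were introduced as a memory model for bandits by Robbins [13], and Cover [4] used the actions in such a window to record information.

Section II gives the model and defines $F$. Section III states the main theorem and proves the upper bound on the exponent. Section IV constructs matching policies and also treats general finite-state selectors. Section V gives two examples, and Section VI concludes. Three supporting lemmas are proved in the Appendix.

## II. Preliminaries

The alphabets $\mathcal X$ and $\mathcal Y$ are finite, with $|\mathcal X|\ge2$, and there are $M\ge2$ hypotheses with fixed positive priors. Entropy $H(Q)$ is taken to base $|\mathcal X|$, so that $0\le H(Q)\le1$. Other logarithms are natural unless a base is shown.

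### A. Very Noisy Channels

Fix a channel $P(y|x)>0$. Call a function $a(x,y)$ *centered* if $\sum_yP(y|x)a(x,y)=0$ for all $x$. As in the classical very noisy model [5], hypothesis $h$ is the channel

$$P^h(y|x)=P(y|x)\bigl(1+\delta a_h(x,y)\bigr), \tag{1}$$

where the $a_h$ are fixed, distinct, centered functions and $\delta>0$ is small. For an input distribution $Q$, put

$$\langle a,a'\rangle_Q=\sum_{x,y}Q(x)P(y|x)a(x,y)a'(x,y),$$

with associated seminorm $\|\cdot\|_Q$. We write $x$ in place of $Q$ for the point mass at $x$.

The index $p=(h,h')$ runs over the $L=\binom M2$ pairs of hypotheses, each listed once. Given $s=(s_p)\in[0,1]^L$, define

$$m_p=s_pa_h+(1-s_p)a_{h'},\qquad B_p(Q)=\tfrac12s_p(1-s_p)\|a_h-a_{h'}\|_Q^2 .$$

Define a channel $V_p$ and a function $\mu_p$ by

$$P^h(y|x)^{s_p}P^{h'}(y|x)^{1-s_p}=e^{-\mu_p(x)}V_p(y|x).$$

Hölder's inequality gives $\mu_p\ge0$. Taylor expansion gives, uniformly in $s$,

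$$\mu_p(x)=\delta^2B_p(x)+O(\delta^3),\qquad V_p=P\cdot\bigl(1+\delta m_p+O(\delta^2)\bigr). \tag{2}$$

### B. Error Exponents and Definitions

Let $P_e^n$ be the error probability of the maximum *a posteriori* detector after $n$ channel uses. The *exponent* of a policy is $\liminf_n-\frac1n\log P_e^n$. Our upper bounds also hold for the limit superior. We always let $n\to\infty$ before $\delta\to0$.

A causal policy contributes the same factor to the likelihood of every hypothesis. The union bound over pairs and the inequality $\min(u,v)\le u^{s_p}v^{1-s_p}$ therefore give

$$P_e^n\le\sum_p\mathbb E_p\exp\Bigl(-\sum_{t\le n}\mu_p(X_t)\Bigr), \tag{3}$$

where $\mathbb E_p$ refers to running the policy on $V_p$.

The optimal open-loop exponent [11, Theorem 5], in the form given in [12, Theorem 1], is

$$E_{\rm ol}=\max_Q\min_p\max_{s_p}\sum_xQ(x)\mu_p(x). \tag{4}$$

By (2),

$$E_{\rm ol}=F_0\delta^2+O(\delta^3),\qquad F_0=\tfrac18\max_Q\min_{h\ne h'}\|a_h-a_{h'}\|_Q^2>0 .$$

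*Definition 1:* A policy is *Markov of order $k$* if, for $t>k$, the conditional law of $X_t$ given the past is a fixed function of $(X_{t-k}^{t-1},Y_{t-k}^{t-1})$. The supremum of the exponents of such policies is denoted by $E_k$. □

In [11], the first $k$ inputs are required to have full support. Our upper bound and our construction both hold for every choice of these inputs, so this convention does not affect the results.

*Definition 2:* For a distribution $\lambda$ on pairs, let $\bar m=\sum_p\lambda_pm_p$. Let $\gamma_1\ge\gamma_2\ge\cdots$ be the eigenvalues of the $L\times L$ matrix

$$\Gamma_{pp'}(Q)=\sqrt{\lambda_p\lambda_{p'}}\,\langle m_p-\bar m,\;m_{p'}-\bar m\rangle_Q .$$

For integers $0\le j\le M-1$, put

$$\Psi_j(s,\lambda,Q)=\sum_p\lambda_pB_p(Q)+\frac12\sum_{i=1}^j\gamma_i .$$

Let $\mathcal K(c)$ be the set of $(Q,j)$ with $0\le j\le M-1$ and $j\le cH(Q)$. For $c=\infty$, the last constraint is dropped. Define

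$$F(c)=\max_s\;\min_\lambda\;\max_{(Q,j)\in\mathcal K(c)}\Psi_j(s,\lambda,Q). \tag{5}$$

□

The matrix $\Gamma$ is positive semidefinite. Its rank is at most $M-1$, since each $m_p-\bar m$ lies in the span of the differences $a_h-a_{h'}$. Thus $\Psi_{M-1}$ includes its whole trace.

*Proposition 1:* The function $F$ is nondecreasing and right-continuous, and it equals $F_0$ for $c<1$. It is left-continuous at every $c\in(0,\infty]\setminus\{1,\ldots,M-1\}$. □

*Proof:* For $c<1$, only $j=0$ is allowed. Then $s_p=1/2$ is optimal, and the minimax theorem gives $F(c)=F_0$.

The functions $\Psi_j$ are uniformly continuous. The sets $\mathcal K(c)$ are compact and increasing, with $\bigcap_{c'>c}\mathcal K(c')=\mathcal K(c)$. This gives monotonicity and right continuity.

Now let $c\notin\{1,\ldots,M-1\}$ and $(Q,j)\in\mathcal K(c)$. Then $j<c$. Mix $Q$ with a small amount of the uniform distribution. By concavity of $H$, the resulting pair lies in $\mathcal K(c')$ for some $c'<c$. Hence $\bigcup_{c'<c}\mathcal K(c')$ is dense in $\mathcal K(c)$, which gives left continuity. ■

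## III. The Error Exponent at a Given Order

### A. The Main Result

*Theorem 1:* For the channels (1), let $k=k(\delta)$ satisfy $k/\log_{|\mathcal X|}(1/\delta)\to c\in(0,\infty]$. Then

$$F(c-)\le\liminf_{\delta\to0}\frac{E_k}{\delta^2}\le\limsup_{\delta\to0}\frac{E_k}{\delta^2}\le F(c).$$

In particular, $E_k/\delta^2\to F(c)$ whenever $c\notin\{1,\ldots,M-1\}$. □

*Corollary 1:* For the channels (1), any fixed $M$ and $\epsilon>0$, and $k\le(1-\epsilon)\log_{|\mathcal X|}(1/\delta)$, we have $E_k/E_{\rm ol}\to1$. □

*Proof:* The upper bound follows from Theorem 1, Proposition 1, and monotonicity in $k$. For the lower bound, use independent inputs with a distribution attaining $F_0$, and apply (2) and (3) with $s_p=1/2$. ■

### B. The Upper Bound

*Proof of the upper bound in Theorem 1:* There are three parts. Part 1 bounds the exponent by $\delta^2\Psi_{M-1}$ minus a loss. The loss measures how badly a certain function of the window tracks a vector of log-likelihood ratios. Part 2 limits the number of directions in which tracking is possible. Part 3 evaluates the resulting loss.

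*Part 1:* Fix a policy of order $k$, and divide the record into blocks of $k$ input–output pairs. On a positive channel $V$, the blocks form a Markov chain with transition probabilities

$$W_V(\sigma,\sigma')=\alpha(\sigma,\sigma')\prod_{t=1}^kV(y_t|x_t),\qquad\sigma'=(x_1^k,y_1^k), \tag{6}$$

where $0\le\alpha\le1$ depends only on the policy. Restrict the chain to a closed communicating class that is reached with positive probability. The choice of class does not depend on $V$.

Apply Lemma 2 of the Appendix to each pair $p=(h,h')$. It provides $s_p$ and $\Lambda_p\ge0$ such that the entrywise product $W_{P^h}^{s_p}W_{P^{h'}}^{1-s_p}$ has Perron root $e^{-k\Lambda_p}$. Write its positive right eigenvector as $e^{-g_p(\sigma)}$.

The probability $P_e^n$ is nonincreasing in $n$. It is at least a constant times the sum, over records, of the smaller of the likelihoods of $h$ and $h'$. By Lemma 2, the exponent of the policy is therefore at most $\min_p\Lambda_p$.

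Fix a strictly positive distribution $\lambda$. Error terms below may depend on $\lambda$, but they are uniform in the policy and in $s$. Run the chain on the channel $\bar P=P(1+\delta\bar m)$, and let $(\sigma,\sigma')$ be two consecutive blocks in stationarity. All expectations in this proof refer to this pair, and sums over $t$ run over the block $\sigma'$. Let $Q_\sigma$ be the conditional expectation, given $\sigma$, of the input type of $\sigma'$.

Put

$$\omega_p=\log\frac{(P^h)^{s_p}(P^{h'})^{1-s_p}}{\bar P},\qquad d_p(x)=-\sum_y\bar P(y|x)\omega_p(x,y).$$

Then $\omega_p=\delta(m_p-\bar m)+O(\delta^2)$. The number $d_p(x)$ is an average of two Kullback–Leibler divergences, and expanding them gives

$$d_p(x)=\delta^2\Bigl(B_p(x)+\tfrac12\|m_p-\bar m\|_x^2\Bigr)+O(\delta^3). \tag{7}$$

Define

$$Z_p=\sum_t\omega_p(x_t,y_t)-g_p(\sigma')+g_p(\sigma)+k\Lambda_p .$$

The eigenvector equation says that $\mathbb E[e^{Z_p}|\sigma]=1$. With $\psi(z)=e^z-1-z\ge0$, it follows that

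$$\mathbb E[\psi(Z_p)|\sigma]=-\mathbb E[Z_p|\sigma],\qquad \mathbb E\psi(Z_p)=\mathbb E\sum_td_p(x_t)-k\Lambda_p . \tag{8}$$

In particular, $\Lambda_p=O(\delta^2)$ and $\mathbb E\psi(Z_p)=O(k\delta^2)$. Define the loss $\chi(\sigma)=\sum_p\lambda_p\mathbb E[\psi(Z_p)|\sigma]\ge0$. By (7) and (8),

$$\sum_p\lambda_p\Lambda_p=\mathbb E\Bigl[\delta^2\Psi_{M-1}(s,\lambda,Q_\sigma)-\frac{\chi(\sigma)}k\Bigr]+O(\delta^3). \tag{9}$$

This identity holds uniformly in $k$. Until the last paragraph of the proof, assume that $c<\infty$. Then $k\to\infty$ and $k=O(\log(1/\delta))$.

Let $\mathbf g$, $\mathbf Z$, and $\mathbf N$ be the vectors in $\mathbb R^L$ with coordinates

$$\sqrt{\lambda_p}\,g_p,\qquad\sqrt{\lambda_p}\,Z_p,\qquad\sqrt{\lambda_p}\sum_t\bigl(\omega_p(x_t,y_t)+d_p(x_t)\bigr),$$

respectively. Since $\mathbf N$ is a sum of martingale differences,

$$\mathbb E[\mathbf N|\sigma]=0,\qquad|\mathbf N|=O(k\delta),\qquad\mathbb E[\mathbf N\mathbf N^{\mathsf T}|\sigma]=k\delta^2\Gamma(Q_\sigma)+O(k\delta^3). \tag{10}$$

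The increment $\Delta=\mathbf g(\sigma')-\mathbf g(\sigma)$ satisfies, pointwise,

$$\Delta=\mathbf N-\mathbf Z+O(k\delta^2). \tag{11}$$

Set $R=k^2\delta$. For small $\delta$, the event $|\Delta|>R$ forces some $|Z_p|\ge R/2$. Using (8) and $\psi(z)\ge\frac13\min(z^2,1)$, we obtain

$$\mathbb E\bigl|\mathbb E[\Delta|\sigma]\bigr|=O(k\delta^2),\qquad\Pr(|\Delta|>R)=O(k^{-3}). \tag{12}$$

*Part 2:* Fix $c'>c$, and let $C(\sigma)=\mathbb E[\Delta\mathbf N^{\mathsf T}|\sigma]$. Write $\varsigma_d$ for the $d$th largest singular value of a matrix. We claim that, for $1\le d\le M-1$,

$$\Pr\bigl(c'H(Q_\sigma)<d\ \text{ and }\ \varsigma_d(C(\sigma))\ge\delta^2\bigr)\to0 . \tag{13}$$

Choose $c''\in(c,c')$ and put $\epsilon_0=\frac12(1-c''/c')$. Call $\sigma$ *regular* if

$$\Pr(|\Delta|>R\mid\sigma)\le\epsilon_0\quad\text{and}\quad\bigl|\mathbb E[\Delta|\sigma]\bigr|\le R .$$

By (12), $\sigma$ is regular with probability tending to one.

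If $\varsigma_d(C)\ge\delta^2$, Lemma 3 gives a set $I$ of $d$ rows with $\varsigma_d(C_I)\ge2^{-L}\delta^2$. It therefore suffices to fix $I$ and bound the probability of the set $\mathcal B$ of regular states satisfying

$$c'H(Q_\sigma)<d,\qquad\varsigma_d(C_I(\sigma))\ge2^{-L}\delta^2 .$$

Let $G(\sigma)\in\mathbb R^d$ consist of the coordinates of $\mathbf g(\sigma)$ in $I$, and let $u(\sigma)=\mathbb E[G(\sigma')|\sigma]$.

We first cover $u(\mathcal B)$ by few balls. Let $\mathcal T$ be the set of input words of length $k$ whose type has entropy at most $d/c''$. Define a measure on blocks by

$$\nu(x_1^k,y_1^k)=\mathbf 1\{x_1^k\in\mathcal T\}\prod_t\bar P(y_t|x_t).$$

Summing over the outputs and counting types, we bound its total mass by

$$\|\nu\|\le|\mathcal T|\le(k+1)^{|\mathcal X|}|\mathcal X|^{kd/c''}=\delta^{-dc/c''+o(1)}. \tag{14}$$

Let $\sigma\in\mathcal B$. By concavity of entropy and Markov's inequality, the next input word lies in $\mathcal T$ with conditional probability at least $2\epsilon_0$. On such blocks, (6) gives $W_{\bar P}(\sigma,\sigma')\le\nu(\sigma')$. Regularity then implies

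$$\nu\{\sigma':|G(\sigma')-G(\sigma)|\le R\}\ge\epsilon_0 . \tag{15}$$

A maximal subset of $G(\mathcal B)$ with pairwise distances exceeding $2R$ thus has at most $\|\nu\|/\epsilon_0$ points. The balls of radius $3R$ about these points cover $u(\mathcal B)$.

Let $\rho=c_1\delta/k$, where $c_1>0$ is a small constant chosen below. Subdividing the balls, we find a set $\mathcal A\subset\mathbb R^d$ with

$$|\mathcal A|=O\bigl(\|\nu\|k^{3d}\bigr)$$

such that every point of $u(\mathcal B)$ is within $\rho/2$ of $\mathcal A$. Let $\phi$ be the convex function that Lemma 4 associates with $\mathcal A$. Its Lipschitz constant is $O(|\mathcal A|^{1/d})$.

Next take $\sigma\in\mathcal B$ and $v\in\mathbb R^d$ with $|v|\le\rho$. There is a vector $w$ with $C_I(\sigma)w=v$ and $|w|\le2^L\rho/\delta^2$. By (10), if $c_1$ is small enough, the variable $U=w\cdot\mathbf N$ satisfies

$$|U|\le1,\qquad\mathbb E[U|\sigma]=0,\qquad\mathbb E[UG(\sigma')|\sigma]=v .$$

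Lemma 4 now shows that

$$\mathbb E[\phi(G(\sigma'))|\sigma]-\phi(u(\sigma))\ge\rho/8\qquad(\sigma\in\mathcal B).$$

For all other states, the left side is nonnegative by Jensen's inequality. Take expectations, and use stationarity and (12):

$$\frac\rho8\Pr(\sigma\in\mathcal B)\le\mathbb E\bigl[\phi(G(\sigma))-\phi(u(\sigma))\bigr]=O\bigl(|\mathcal A|^{1/d}k\delta^2\bigr).$$

Hence

$$\Pr(\sigma\in\mathcal B)=O\bigl(k^5\delta\|\nu\|^{1/d}\bigr). \tag{16}$$

By (14), this is at most $\delta^{1-c/c''+o(1)}$, which tends to zero. This proves (13).

*Part 3:* Let $j=j(\sigma)=\min\{\lfloor c'H(Q_\sigma)\rfloor,M-1\}$. We show that, outside the events in (13),

$$\chi(\sigma)\ge k\delta^2\Bigl(\frac12\sum_{i>j}\gamma_i-o(1)\Bigr), \tag{17}$$

where the eigenvalues are those of $\Gamma(Q_\sigma)$.

This is immediate if $j=M-1$. Otherwise $\varsigma_{j+1}(C(\sigma))<\delta^2$, so there is an orthogonal projection $\Pi$ of rank $L-j$ with $\|\Pi C(\sigma)\|<\delta^2$ in operator norm. For every real $z$ and every small $t$,

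$$\psi(z)\ge tz-\bigl[(1+t)\log(1+t)-t\bigr]=tz-\tfrac12t^2+O(|t|^3).$$

Apply this with $z=Z_p$ and $t=(\Pi\mathbf N)_p/\sqrt{\lambda_p}$. By (10) and (11),

$$\begin{aligned}\chi(\sigma)&\ge\mathbb E\bigl[\mathbf Z^{\mathsf T}\Pi\mathbf N-\tfrac12|\Pi\mathbf N|^2\bigm|\sigma\bigr]-O(k^3\delta^3)\\&\ge\tfrac12k\delta^2\operatorname{tr}\bigl(\Pi\Gamma(Q_\sigma)\bigr)-\operatorname{tr}\bigl(\Pi C(\sigma)\bigr)-O(k^3\delta^3).\end{aligned}$$

The first trace is at least the sum of the $L-j$ smallest eigenvalues of $\Gamma(Q_\sigma)$. The second is at most $L\delta^2=o(k\delta^2)$. This proves (17).

Insert (17) into (9), using $\chi\ge0$ on the exceptional events. We get

$$\delta^{-2}\min_p\Lambda_p\le\max_{(Q,j)\in\mathcal K(c')}\Psi_j(s,\lambda,Q)+o(1).$$

When $c=\infty$, the same bound with $c'=\infty$ follows directly from (9). The vector $s$ does not depend on $\lambda$, so we may minimize over an arbitrarily fine finite net of strictly positive $\lambda$. Uniform continuity gives $\limsup E_k/\delta^2\le F(c')$. For finite $c$, let $c'\downarrow c$ and apply Proposition 1. ■

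## IV. Policies That Attain the Exponent

### A. A Selector With Counters

Fix $s$ and numbers $0<f_0<f$. Suppose that each distribution $\lambda$ has been assigned a pair $(Q,j)=(Q_\lambda,j_\lambda)$ with

$$\Psi_j(s,\lambda,Q)\ge f . \tag{18}$$

Decreasing $j$ if necessary, we may assume that $\gamma_1,\ldots,\gamma_j>0$. Let $v_1,\ldots,v_j$ be corresponding orthonormal eigenvectors of $\Gamma(Q)$, and set

$$\xi_i=\gamma_i^{-1/2}\sum_pv_{ip}\sqrt{\lambda_p}\,(m_p-\bar m),\qquad\theta_p=\bigl(\langle\xi_i,m_p\rangle_Q\bigr)_{i\le j}.$$

The functions $\xi_i$ are centered and orthonormal for $\langle\cdot,\cdot\rangle_Q$. They are the statistics that the selector will follow. The vectors $\theta_p$ are uniformly bounded by Bessel's inequality. With $\bar\theta=\sum_p\lambda_p\theta_p$, we have

$$\sum_p\lambda_p|\theta_p-\bar\theta|^2=\sum_{i\le j}\gamma_i . \tag{19}$$

When $j=0$, all these vectors are empty.

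*Lemma 1:* There exist $\eta>0$, $\kappa_0<1$, a finite set $\mathcal L$ of strictly positive distributions on pairs, and updates $\lambda^+(\lambda,\zeta)\in\mathcal L$, defined for $\lambda\in\mathcal L$ and $\zeta\in\mathbb R^{j_\lambda}$, with the following property. For each $\lambda\in\mathcal L$ and each $p$, the function $\zeta\mapsto(\lambda_p^+)^{-1/\eta}$ has a bounded continuous majorant $D_p$ such that

$$e^{f_0-B_p(Q_\lambda)}\,\mathbb E_{\zeta\sim\mathcal N(\theta_p,I)}D_p(\zeta)\le\kappa_0\lambda_p^{-1/\eta}. \tag{20}$$

□

*Proof:* Put

$$w_p(\zeta)=\exp\bigl(-B_p(Q)+\theta_p\cdot\zeta-\tfrac12|\theta_p|^2\bigr),\qquad\bar w=\Bigl(\sum_p\lambda_pw_p^\eta\Bigr)^{1/\eta}.$$

Let $\mathbb E_0$ denote expectation for standard Gaussian $\zeta$. By (19),

$$\mathbb E_0\prod_pw_p^{\lambda_p}=e^{-\Psi_j(s,\lambda,Q)}\le e^{-f}.$$

We have $|\log w_p|\le c_2(1+|\zeta|)$, with $c_2$ independent of $\lambda$. Hoeffding's lemma gives

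$$\bar w\le e^{\eta c_2^2(1+|\zeta|)^2/2}\prod_pw_p^{\lambda_p}.$$

Fix $f_1\in(f_0,f)$. By dominated convergence, we can choose $\eta$ so that $\mathbb E_0\bar w\le e^{-f_1}$ for all $\lambda$. Then choose $\epsilon>0$ so that $\kappa_0=(1+\epsilon)^{1/\eta}e^{f_0-f_1}<1$.

The numbers $\lambda'_p=\lambda_p(w_p/\bar w)^\eta$ sum to one. Round each up to a positive multiple of $\epsilon/L$, and normalize to obtain $\lambda^+$. This produces only finitely many distributions, which form $\mathcal L$, and $\lambda'_p\le(1+\epsilon)\lambda_p^+$. We may therefore take

$$D_p=\min\Bigl\{\max_{\tilde\lambda\in\mathcal L}\tilde\lambda_p^{-1/\eta},\ (1+\epsilon)^{1/\eta}\lambda_p^{-1/\eta}\frac{\bar w}{w_p}\Bigr\}.$$

The density of $\mathcal N(\theta_p,I)$ relative to the standard Gaussian is $e^{B_p(Q)}w_p$. This gives (20). ■

We now describe the selector. It works in *rounds* of $b$ channel uses, where $b\to\infty$ and $b=O(\log(1/\delta))$. Rounds are grouped into *epochs*. The selector keeps a mode $\lambda\in\mathcal L$, a clock, and a vector $S$ of $j_\lambda$ integer counters. The counters are stored modulo an integer $\Theta\ge b/\delta$. The clock and counters are zero at the start of an epoch.

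1. In each round, the selector sends a word of type $Q_\lambda+o(1)$, with a uniform error term. The word may depend on the earlier history of the epoch.
2. After the round, it computes $\sum_t\xi(x_t,y_t)$ over that round. It rounds each coordinate randomly and without bias to an adjacent integer, and adds the result to $S$.
3. Independently, the clock advances with probability $\beta=b^2\delta^2$.
4. At the $b$th advance, the epoch ends. The new mode is $\lambda^+(\lambda,\delta S)$, where each counter is read in $(-\Theta/2,\Theta/2]$.

The random clock lets the selector measure a duration of about $\delta^{-2}$ with only $b$ clock values.

*Proposition 2:* For all small $\delta$ and every $p$,

$$\sup_n\ \mathbb E_p\exp\Bigl(f_0\delta^2n-\sum_{t\le n}\mu_p(X_t)\Bigr)<\infty . \tag{21}$$

Consequently, the selector has exponent at least $f_0\delta^2$. □

*Proof:* Consider one epoch in mode $\lambda$ on the channel $V_p$. Its length $T$ is $b$ times a sum of $b$ independent geometric variables with parameter $\beta$. Thus

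$$\mathbb E[\delta^2T]=1,\qquad\operatorname{Var}(\delta^2T)\le1/b,\qquad\mathbb Ee^{z\delta^2T}\le(1-z/b)^{-b}\quad(0\le z<b). \tag{22}$$

Condition on the clock sequence. With probability tending to one, $|\delta^2T-1|\le b^{-1/4}$. For such sequences, (2) gives

$$\sum_{t\le T}\mu_p(X_t)=B_p(Q_\lambda)+o(1).$$

Consider $\delta S$ before reduction modulo $\Theta$. The conditional means of the terms $\delta\xi(X_t,Y_t)$, given the past and $X_t$, sum to $\theta_p+o(1)$. Their conditional covariances sum to $I+o(1)$, and each term is $O(\delta)$. The scaled rounding errors are martingale differences with total variance $O(\delta^2T/b)=o(1)$.

The martingale central limit theorem [7] therefore shows that $\delta S$ converges in law to $\mathcal N(\theta_p,I)$. Since $\delta\Theta\to\infty$, reduction modulo $\Theta$ changes the final value with probability tending to zero.

Fix $\kappa\in(\kappa_0,1)$. By (20) and the uniform integrability supplied by (22), for small $\delta$,

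$$\mathbb E_p\Bigl[\exp\Bigl(f_0\delta^2T-\sum_{t\le T}\mu_p(X_t)\Bigr)(\lambda_p^+)^{-1/\eta}\Bigr]\le\kappa\lambda_p^{-1/\eta}. \tag{23}$$

This holds simultaneously for the finitely many modes and pairs.

Let $T_0=0,T_1,T_2,\ldots$ be the epoch boundaries, and let $\Xi_n$ be the exponential in (21). Iterating (23), and using $\lambda_p^{-1/\eta}\ge1$, gives $\mathbb E_p\Xi_{T_i}=O(\kappa^i)$. For $T_i\le n<T_{i+1}$, we have $\Xi_n\le\Xi_{T_i}e^{f_0\delta^2(T_{i+1}-T_i)}$. The last factor is independent of the past and has bounded mean by (22). Summing over $i$ proves (21), and (3) gives the exponent. ■

### B. Storing the Counters in the Inputs

*Proof of the lower bound in Theorem 1:* By monotonicity in $k$, we may assume that $c<\infty$. Fix $0<c_0<c$ and $0<f_0<f=F(c_0)$. Choose $s$ attaining the outer maximum in (5) for $c_0$, and choose pairs $(Q_\lambda,j_\lambda)\in\mathcal K(c_0)$ satisfying (18).

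We implement the selector as a Markov policy of order $k$. The counters are rewritten one digit at a time, so that the window never has to hold two full copies. Fix an integer $r$ with $c_0/r<c/(r+1)$, and put

$$\ell=\bigl\lfloor\sqrt{k/(r+1)}\bigr\rfloor,\qquad b=r\ell^2,\qquad A=\bigl\lceil(b/\delta)^{1/r}\bigr\rceil,\qquad\Theta=A^r .$$

*Format.* Label two input letters $0$ and $1$. A round consists of $r$ *cells*, each made of $\ell$ groups of $\ell$ letters. The first group of a cell is $1^{\ell-1}0$. Every other group begins and ends with $0$, and its remaining positions are free. The word $1^{\ell-1}$ then occurs only at the start of a cell.

The first $\ell$ free positions of a cell hold a header. It records the index $i\in\{1,\ldots,r\}$ of the cell, the mode, the clock, a flag for the first round of an epoch, and a carry vector in $\{-1,0,1\}^{j_\lambda}$. There are $O(b)$ possible headers, so they fit for small $\delta$.

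The remaining $(1+o(1))k/(r+1)$ free positions encode the $i$th base-$A$ digit of every counter, least significant digits first. The values encoded are those at the start of the round. For this purpose we use words of one type $Q_\lambda+o(1)$. The number of these words is

$$\delta^{-cH(Q_\lambda)/(r+1)+o(1)},$$

while the number needed is $A^{j_\lambda}=\delta^{-j_\lambda/r+o(1)}$. If $j_\lambda\ge1$, there are enough words, by $j_\lambda\le c_0H(Q_\lambda)$ and the choice of $r$. If $j_\lambda=0$, one word suffices. Markers and headers occupy a vanishing fraction of each round, so the round has type $Q_\lambda+o(1)$, as required.

*Update.* Since $k\ge(r+1)\ell^2$, the window contains the last $r$ complete cells and the transmitted part of the current cell. The markers determine their boundaries.

For the first cell of a round, these $r$ cells form the whole previous round. They reveal the mode, clock, and counters, together with the outputs needed for the update. If the update ends the epoch, the new cell holds the new mode, a raised flag, and zero clock, digits, and carries. Otherwise the rounded increment is added to the lowest digits. This increment is $O(b)=o(A)$, so each carry lies in $\{-1,0,1\}$.

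Each later cell copies the mode, clock, and flag from the preceding header. If the flag is raised, its digits and carries are zero. Otherwise it adds the preceding carries to the digits found $r$ cells earlier. The last carry of a round is discarded.

Thus the law of each new cell depends only on the preceding $r$ cells and their outputs. We generate the cell letter by letter, conditioning this law on the letters already sent. The law of each input is then a fixed function of the window.

*Start-up.* Let $w$ be the input word of length $k$ consisting of zeros followed by the first round of an epoch in some fixed mode. Let $\mathcal R$ be the set of windows that can occur at times $t\ge k$ in a run starting with $w$. The preceding rule is defined on $\mathcal R$ and never leaves it. Every window with input part $w$ belongs to $\mathcal R$.

On any other window, find the longest suffix of its input part that is a prefix of $w$, and send the next letter of $w$. This reaches $\mathcal R$ within $k$ steps, whatever the outputs.

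Proposition 2 gives (21) for the run starting with $w$. Each window of $\mathcal R$ occurs in that run with positive probability at some fixed time. By the Markov property, (21) holds from each such window, and hence from every initial window. Therefore $E_k\ge f_0\delta^2$ for small $\delta$. Let $f_0\uparrow F(c_0)$ and then $c_0\uparrow c$. ■

### C. Finite-State Selectors

A *finite-state selector* draws each input from a law depending on an internal state. It then updates the state by a fixed, possibly random, function of the state, input, and output. Its memory is separate from its inputs, and the entropy constraint disappears.

*Theorem 2:* Let $c>0$ be a noninteger, and put $j=\min\{\lfloor c\rfloor,M-1\}$. For the channels (1), the optimal exponent of selectors with at most $\delta^{-c}$ states is

$$\Bigl(\max_s\min_\lambda\max_Q\Psi_j(s,\lambda,Q)+o(1)\Bigr)\delta^2 .$$

□

*Proof:* For the lower bound, apply Proposition 2 with $j_\lambda\le j$, $b=\lceil\log(1/\delta)\rceil$, and $\Theta=\lceil b/\delta\rceil$. Use one fixed word for each mode, and store the input–output counts of the current round. The number of states is at most $\delta^{-j-o(1)}$, which is less than $\delta^{-c}$ for small $\delta$.

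For the upper bound, use blocks of length $k=\lceil\sqrt{\log(1/\delta)}\,\rceil$, and append the selector's final state to each block. Revealing these states can only help the detector. The enlarged blocks form a chain of the form (6) with at most $\delta^{-c-o(1)}$ states, so Part 1 of Section III-B applies unchanged.

In Part 2, take $\nu$ to be counting measure and $\epsilon_0=1/2$. Then (15) holds for every regular state, with no condition on entropy. For each integer $d$ with $c<d\le M-1$, the bound (16) is at most $\delta^{1-c/d-o(1)}$, which tends to zero. Part 3 now applies with the constant $j$ in the statement. ■

## V. Two Examples

### A. Three Binary-Output Channels

Let the hypotheses and inputs both be $\{1,2,3\}$, let $P$ be uniform on $\mathcal Y=\{-1,1\}$, and set

$$a_h(x,y)=y\bigl(\mathbf 1\{x=h\}-\tfrac12\bigr).$$

This is the very noisy case of the sensor example in [12]. Here $\|a_h-a_{h'}\|_Q^2=Q(h)+Q(h')$, so $F_0=1/12$.

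Take $s_p=1/2$, and index each pair by the hypothesis it omits. If some $\lambda_i\le1/4$, the constant input $i$ gives $\Psi_0=(1-\lambda_i)/8\ge3/32$.

Otherwise $\sum_i\lambda_i^2\le3/8$. For uniform $Q$, the matrix $\Gamma$ has rank at most two and trace $(1-\sum_i\lambda_i^2)/12$. Thus

$$\Psi_1\ge\frac1{12}+\frac1{48}\cdot\frac58>\frac3{32}.$$

It follows that $F(1)\ge3/32$. For $k\sim c\log_3(1/\delta)$, the ratio $E_k/E_{\rm ol}$ tends to $1$ when $c<1$, and has limit inferior at least $9/8$ when $c>1$. Corollary 1 is therefore sharp already for three hypotheses.

### B. Large Jumps and Repeated Jumps

Let $\mathcal X=\{1,\ldots,J\}$ with $J\ge2$, and fix $K\ge1$. There are $2J$ hypotheses $(i,\pm)$. The output is $y=(y_0,\ldots,y_J)\in\{-1,1\}^{J+1}$, the channel $P$ is uniform, and

$$a_{(i,\pm)}(x,y)=\sqrt K\,y_i\pm y_0\mathbf 1\{x=i\}.$$

Every input gives information about $i$, but only input $i$ gives information about the sign.

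*Proposition 3:* In this example $F_0=1/(2J)$. If $j=\lfloor c\rfloor$ satisfies $1\le j\le J-1$, then

$$\frac{1+jK}{1+jK/J}\le\frac{F(c)}{F_0}\le1+jK .$$

□

*Proof:* Call the two hypotheses with index $i$ a *twin pair*. Their squared distance is $4Q(i)$. Hypotheses with indices $i\ne i'$ have squared distance $2K+Q(i)+Q(i')$. This gives $F_0=1/(2J)$.

Write $\Gamma=\Gamma'+\Gamma''$, where $\Gamma'$ comes from the coordinates $y_1,\ldots,y_J$ and $\Gamma''$ from $y_0$. Both matrices are positive semidefinite.

For the upper bound, take any $s$, and let $\lambda$ be uniform on the twin pairs. With $t_i=2s_i-1$, twin pair $i$ has $B_i(Q)=\frac12(1-t_i^2)Q(i)$. The eigenvalues of $\Gamma'$ are at most $K/J$, and $\operatorname{tr}\Gamma''\le J^{-1}\sum_it_i^2Q(i)$. Hence $\Psi_j\le(1+jK)/(2J)$ for every $Q$, and the same holds for smaller indices.

For the lower bound, take $s_p=1/2$ and any $\lambda$. Draw a pair from $\lambda$ and then one of its members uniformly. Let $q_i$ be the probability that this member has index $i$, and put $q^*=\max_iq_i$. Let $\tau$ be the total weight of the pairs that are not twins.

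The constant input $i$ gives $B_p=1/2$ for twin pair $i$, and $B_p\ge1/4$ for every other pair involving index $i$. Some constant input therefore gives

$$\Psi_0\ge q^*/2 . \tag{24}$$

Now take $Q$ uniform, and put $\kappa=jK/J\le K-1/J$. We have

$$\sum_p\lambda_pB_p(Q)=\frac1{2J}+\frac\tau4\Bigl(K-\frac1J\Bigr).$$

The matrix $\Gamma'$ has rank at most $J$ and trace $K(1-\tau/2-\sum_iq_i^2)$. Its $j$ largest eigenvalues thus sum to at least $\kappa(1-\tau/2-q^*)$. It follows that

$$\Psi_j\ge\frac1{2J}+\frac\kappa2(1-q^*). \tag{25}$$

Averaging (24) and (25) with weights proportional to $\kappa$ and $1$ gives $F(c)\ge(1/J+\kappa)/(2+2\kappa)$, as claimed. ■

Two consequences follow. First, for any channels, every causal policy has exponent at most $\min_p\max_{x,s_p}\mu_p(x)$ [12, Theorem 2]. Taking $Q$ uniform in (4) shows that this is at most $|\mathcal X|E_{\rm ol}$. In the present example, $F(1)/F_0\to J=|\mathcal X|$ as $K\to\infty$. For large $K$, the gain thus passes from $1$ to nearly the largest possible value as $c$ crosses $1$.

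Second, take $K=1$ and an integer $1\le j<\sqrt J$. Proposition 3, together with Proposition 1 when $j=1$, gives $F(j-)\le jF_0<F(j)$. Hence $F$ can have arbitrarily many jumps. For fixed $c$, the ratio $F(c)/F_0$ tends to $1+\lfloor c\rfloor$ as $J\to\infty$.

## VI. Conclusion

For very noisy channels, we have found the leading term of the optimal exponent of randomized Markov policies of order $c\log_{|\mathcal X|}(1/\delta)$, for all $c>0$ outside $\{1,\ldots,M-1\}$. The conclusion of [11] that Markov feedback does not help extends, to leading order, to any number of hypotheses when $c<1$. In general it fails for every $c>1$. Beyond this threshold, each statistic that the selector follows costs $\log(1/\delta)$ nats of input entropy in the window.

At an integer where $F$ jumps, the exponent depends on lower-order terms in $k$, which we have not resolved. The upper bound covers deterministic policies, but the matching construction uses randomization. The exact dependence on the order for a fixed $\delta$ also remains open.

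## Appendix

The first lemma is the standard Chernoff converse for Markov chains. We include a proof in the form that we use.

*Lemma 2:* Let $W$ and $W'$ be finite irreducible stochastic matrices with the same zero entries. There is an $s\in(0,1)$ such that the Perron root $\varrho$ of the entrywise product $W^sW'^{\,1-s}$ satisfies $\varrho\le1$ and, from every initial state,

$$\sum_{\text{paths of length }n}\min\{W[\text{path}],W'[\text{path}]\}\ge\varrho^ne^{-o(n)} .$$

□

*Proof:* Keep the common zero entries equal to zero for all $s\in[0,1]$. The Perron root $\varrho(s)$ is smooth, equals $1$ at both endpoints, and is at most $1$ by Hölder's inequality. By Rolle's theorem, choose an interior $s$ with $\varrho'(s)=0$.

Let $v$ be the positive right eigenvector at this $s$, and define the irreducible stochastic matrix

$$\widetilde W(\sigma,\sigma')=\frac{W(\sigma,\sigma')^sW'(\sigma,\sigma')^{1-s}v(\sigma')}{\varrho\,v(\sigma)} .$$

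Differentiating the eigenvalue equation shows that the stationary mean of $\log(W/W')$ under $\widetilde W$ is $\varrho'/\varrho=0$. By the ergodic theorem, the log-likelihood ratio of a path is $o(n)$ almost surely under $\widetilde W$. The result follows from $\min(a,a')\ge a^sa'^{\,1-s}e^{-|\log(a/a')|}$. ■

*Lemma 3:* For an $L\times L$ matrix $C$ and $1\le d\le L$, there is a set $I$ of $d$ rows with $\varsigma_d(C_I)\ge2^{-L}\varsigma_d(C)$. □

*Proof:* Write $CV=U\Sigma$, where $U$ and $V$ have $d$ orthonormal columns and $\Sigma$ is diagonal with the $d$ largest singular values. The Cauchy–Binet formula gives $\sum_I(\det U_I)^2=1$, so $|\det U_I|\ge2^{-L}$ for some $I$. All singular values of $U_I$ are at most one, so the smallest is at least $2^{-L}$. Now use $C_IV=U_I\Sigma$. ■

*Lemma 4:* For every nonempty finite $\mathcal A\subset\mathbb R^d$, there is a convex function $\phi$, with Lipschitz constant at most $\sqrt d\,(2|\mathcal A|)^{1/d}$, that has the following property.

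Let $\rho>0$, and let $G$ be an integrable random vector whose mean $u$ is within $\rho/2$ of $\mathcal A$. Suppose that for every $v$ with $|v|\le\rho$ there is a random variable $U$ with $|U|\le1$, $\mathbb EU=0$, and $\mathbb E[UG]=v$. Then

$$\mathbb E\phi(G)-\phi(u)\ge\rho/8 .$$

□

*Proof:* List each point of $\mathcal A$ twice, as $a_1,\ldots,a_{2|\mathcal A|}$. Choose distinct points $z_1,\ldots,z_{2|\mathcal A|}\in\mathbb Z^d$ of norm at most $\sqrt d\,(2|\mathcal A|)^{1/d}$. Number them so that $\sum_ia_i\cdot z_i$ is as large as possible.

By linear programming duality for the assignment problem, there are numbers $\alpha_i$ and $\beta_l$ with $a_i\cdot z_l\le\alpha_i+\beta_l$, with equality when $i=l$. Define

$$\phi(w)=\max_l\,(w\cdot z_l-\beta_l).$$

This function has the stated Lipschitz bound, and $z_i$ is a subgradient at $a_i$. Each point of $\mathcal A$ therefore has two subgradients at distance at least one from each other.

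Subtract from $\phi$ a supporting affine function at $u$. The result $\phi_0$ is convex and nonnegative, and $\mathbb E\phi_0(G)=\mathbb E\phi(G)-\phi(u)$. Let $|v|\le\rho$, and let $U$ be the corresponding variable. Since $1+U$ is a probability density bounded by two, Jensen's inequality gives

$$\phi_0(u+v)\le\mathbb E[(1+U)\phi_0(G)]\le2\,\mathbb E\phi_0(G). \tag{26}$$

Choose $a\in\mathcal A$ with $|a-u|\le\rho/2$. Some subgradient $z$ of $\phi_0$ at $a$ has $|z|\ge1/2$. The point $a+\frac\rho2z/|z|$ is within $\rho$ of $u$, and $\phi_0$ is at least $\rho/4$ there. Together with (26), this proves the lemma. ■
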